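\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ques}[thm]{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\rN}{\widetilde{\mathcal{N}}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Distinguishing Networks When Rates Vary]{Distinguishing Phylogenetic Networks When Rates Vary Across Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Different sites of a DNA sequence evolve at different rates. In this paper, we study Jukes-Cantor network models in which the rates follow an unknown member of a parametric family. For gamma rates with invariable sites, we show that the semi-directed topology, the inheritance probabilities, and the rate distribution are generically identifiable for stack-free networks with $h\geq 1$ reticulations and at least $8h+7$ leaves, one of which has no hybrid ancestry. The same holds for all strongly tree-child networks with ten such leaves. The level and the cycle lengths are unrestricted. In particular, triangles are identified together with their reticulations, which is impossible at constant rates. We also show that large-cycle networks with gamma rates of unknown shape are identifiable at every parameter value.
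\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories that involve hybridization or horizontal gene transfer. A network can be inferred consistently from DNA sequences only if it is identifiable, that is, determined by the distribution of site patterns it produces. Gross and Long \cite{GL} proved that under the Jukes-Cantor model the semi-directed topology is generically identifiable among \emph{large-cycle networks}, those with one reticulation and a cycle of length at least four.

Their theorem has since been extended to the Kimura models \cite{HS}, to triangle-free level-1 networks with a fixed number of reticulations \cite{G21}, and to triangle-free strongly tree-child level-2 networks \cite{E25}. Brits et al.\ \cite{B26} showed that level-1 networks are identifiable at every parameter value, up to the direction of triangles, and Casanellas et al.\ \cite{C26} treated level-1 networks under equivariant models. Certain galled tree-child networks of any level are identifiable from gene tree data \cite{AABR}. There are also negative results. Currie et al.\ \cite{Cu26} showed that under the Jukes-Cantor model neither the reticulation of a triangle nor its inheritance probability is generically identifiable.

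The substitution models in these papers give every site the same rate. In practice, rates are usually drawn from a distribution with unknown parameters, such as a gamma distribution \cite{Yang}, often with a class of invariable sites. For trees, such models are identifiable in many cases \cite{AAR,CH,MR,WS}, though not in general when the rate distribution is unrestricted \cite{SSH}. For networks, the closest result we know is that of Allman, Ba\~nos, and Rhodes \cite{ABR}. It allows mixtures of substitution processes under the coalescent, but requires an ultrametric level-1 network and leaves small cycles unresolved.

In this paper, we show that an unknown rate distribution can be identified along with the network, and that rate variation then removes the restrictions on level and cycle length. A network is \emph{stack-free} if no two reticulations are adjacent, and a \emph{root leaf} is a leaf that does not descend from a reticulation. The remaining terms are defined in Sections \ref{sec:networks} and \ref{sec:generic}. Our main result is the following.

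\begin{thm}\label{thm:main}
Let $\mathcal R$ be a $p$-parameter family of rate distributions. Let $\mathcal C$ be the class of $n$-leaf stack-free networks satisfying at least one of these conditions:
\begin{enumerate}[(a)]
\item the network has a root leaf, and its number $h$ of reticulations satisfies $n\geq\max(8h+7,\,2h+3p+3)$;
\item the network is strongly tree-child and has at least $\max(10,\,3p+3)$ root leaves.
\end{enumerate}
Let $\N\in\mathcal C$, and let $\mu\in\mathcal R$ have infinite support. For almost every choice of numerical parameters $\theta$, the following holds. If
$$P(\N,\theta,\mu)=P(\N',\theta',\nu)$$
for some $\N'\in\mathcal C$, $\nu\in\mathcal R$, and $\theta'$, then $\N$ and $\N'$ have the same semi-directed topology. Moreover, after a change of scale, $\nu=\mu$ and a leaf-preserving isomorphism matches the inheritance probabilities and reduced edge lengths.
\end{thm}

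Here $P$ denotes the Jukes-Cantor site pattern distribution. Neither the number of reticulations nor the identity of the root leaves is assumed known. Gamma rates with invariable sites have $p=2$, so the bounds become $n\geq 8h+7$ (for $h\geq1$) and ten root leaves. Some variation in rates is necessary: attaching trees to the leaves of the triangles in \cite[Theorem 3.5]{Cu26} shows that the conclusion fails at constant rates for every $n$. The linear dependence of $n$ on $p$ is also necessary (Proposition \ref{prop:sharp}).

For the networks of \cite{GL} and gamma rates, we need neither genericity nor a bound on $n$. Let $\Gamma_\alpha$ be the gamma distribution with shape $\alpha$ and mean one, and let $\Gamma_\infty$ be the constant rate one.

\begin{thm}\label{thm:cycle}
Let $\N,\N'$ be large-cycle networks and let $\alpha,\alpha'\in(0,\infty]$. If $P(\N,\theta,\Gamma_\alpha)=P(\N',\theta',\Gamma_{\alpha'})$ for some $\theta,\theta'$, then $\alpha=\alpha'$ and the networks have the same semi-directed topology.
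\end{thm}

The case $\alpha=\alpha'=\infty$ is the theorem of \cite{GL}, in the stronger form known from \cite{B26}.

With variable rates the models are no longer polynomial, so we replace phylogenetic invariants by an analytic argument. We regard the length of each pendant edge as a separate experiment. Following an idea of Sontag \cite{Sontag}, once there are more generic experiments than unknowns, some of the equations between two models must hold identically. Inverting a Laplace transform then yields the displayed trees on small sets of leaves, with their edge lengths. The last step, from these trees to the network, adapts work of Pardi and Scornavacca \cite{PS} on rooted networks.

Section \ref{sec:networks} defines the networks and the model, and Section \ref{sec:generic} gives the analytic tools. Both theorems are proved in Section \ref{sec:results}. In Section \ref{sec:discussion}, we discuss the hypotheses and pose some questions.

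\section{Phylogenetic Networks}\label{sec:networks}

Throughout, $X$ is a set of $n\geq3$ taxa.

\begin{defn}
A \emph{rooted network} on $X$ is a directed acyclic graph with one source, of out-degree two, whose sinks have in-degree one and are the elements of $X$. Every other vertex is a \emph{tree vertex}, with one incoming and two outgoing edges, or a \emph{reticulation}, with two incoming edges and one outgoing edge. Edges entering a reticulation are \emph{reticulation edges}, and the others are \emph{tree edges}. Suppressing the source and undirecting the tree edges gives a \emph{semi-directed network}.
\end{defn}

By a \emph{network} we mean a semi-directed network without parallel edges. If it has $h$ reticulations, then it has $n-2+h$ tree vertices and $2n-3+3h$ edges. Deleting the reticulation edges leaves $h+1$ trees, the \emph{tree components}. Exactly one of these contains no reticulation, and the taxa in it are the root leaves. A stack-free network is \emph{strongly tree-child} if no vertex is the tail of two reticulation edges.

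\begin{defn}
The \emph{reduced network} $\rN$ of a stack-free network $\N$ is obtained by contracting the outgoing edge of each reticulation. The length of the contracted edge is added to the lengths of the two reticulation edges above it.
\end{defn}

This is the canonical form of \cite{PS}. The vertices of $\rN$ are the leaves and tree vertices of $\N$, and it has $2n-3+2h$ edges. Every cycle contains two reticulation edges with a common head, and their tails are distinct tree vertices, so $\rN$ has no parallel edges. We can recover the topology of $\N$ from $\rN$ and these pairs of edges.

\subsection{Obtaining a distribution when rates vary}

The \emph{numerical parameters} $\theta$ of $\N$ consist of a length $t_e>0$ for each edge and an \emph{inheritance probability} $\gamma_e\in(0,1)$ for each reticulation edge. The two probabilities at a reticulation sum to one. For a leaf $u$, we write $t_u$ for the length of its pendant edge. A \emph{switching} is a spanning tree obtained by keeping one incoming edge at each reticulation. In a random switching, these edges are chosen independently with probabilities $\gamma_e$. The weighted tree that a switching \emph{displays} on a set of leaves is the subtree they span, with vertices of degree two suppressed. It is determined by the distances between those leaves.

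A \emph{rate distribution} is a probability measure $\mu$ on $[0,\infty)$ that is not concentrated at $0$. Each site draws a rate $r$ from $\mu$ and, independently, a random switching. It then evolves on the switching with uniform root distribution, the transition matrix on $e$ being the Jukes-Cantor matrix with nontrivial eigenvalue $e^{-rt_e}$. The resulting distribution on $\{A,C,G,T\}^X$ is $P(\N,\theta,\mu)$.

There are two unavoidable ambiguities. A \emph{change of scale} multiplies all rates by a constant and divides all lengths by it. Also, for stack-free $\N$, the distribution depends on $\theta$ only through the \emph{reduced parameters}, namely the edge lengths of $\rN$ and the inheritance probabilities. These range over an open subset of $\rr^{2n-3+3h}$.

\section{Analytic families and generic identifiability}\label{sec:generic}

The Laplace transform $\varphi_\mu(s)=\int e^{-rs}\,d\mu(r)$ of a rate distribution is real analytic on $(0,\infty)$, with $\varphi_\mu'<0$ and $\varphi_\mu''>0$.

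\begin{defn}
A \emph{$p$-parameter family} of rate distributions is a countable union of sets $\{\nu_\eta:\eta\in H\}$, where $H$ is open in $\rr^{k}$ for some $k\leq p$ and $(\eta,s)\mapsto\varphi_{\nu_\eta}(s)$ is real analytic on $H\times(0,\infty)$.
\end{defn}

For example, gamma rates with a proportion $w$ of invariable sites have transform $w+(1-w)(1+s/\alpha)^{-\alpha}$. Together with the cases $w=0$ and $\alpha=\infty$, they form a $2$-parameter family.

We will use two standard facts.
\begin{enumerate}
\item[(L1)] Finite measures on $[0,\infty)$ whose Laplace transforms agree on an interval are equal.
\item[(L2)] Let $V,W$ be random variables with finitely many values, and let $\mu$ have infinite support. If $\E e^{-rV}=\E e^{-rW}$ for $\mu$-almost all $r$, then $V$ and $W$ have the same law.
\end{enumerate}
The second holds because the difference vanishes on the support of $\mu$, while a nonzero real exponential sum with $k$ terms has fewer than $k$ real zeros.

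Genericity enters in two ways. First, for almost all $\theta$ the lengths $t_e$ are linearly independent over $\qq$, in which case we call them \emph{independent}. An integer linear relation among the lengths of edge sets then holds among their indicator vectors as well. In particular, an edge set is determined by its length. The second use of genericity is the following variant of the dimension argument in \cite{Sontag}.

\begin{lemma}\label{lem:experiments}
Let $\Omega\subseteq\rr^D\times\rr^{k_1}\times\dots\times\rr^{k_m}$ be open, with coordinates $(\xi,s_1,\dots,s_m)$. Let $f_1,\dots,f_m$ be vector-valued real analytic functions on $\Omega$ such that $f_j$ does not depend on $s_{j+1},\dots,s_m$. For almost every $s=(s_1,\dots,s_m)$, the following holds at every common zero $(\xi,s)\in\Omega$. For all but at most $D$ indices $j$, the function $f_j$ remains zero under all small changes of $s_j$ alone.
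\end{lemma}

\begin{proof}
Suppose that $D+1$ indices fail at $(\xi,s)$. For each such $j$, some component of $f_j$ has a nonzero partial derivative at this point with respect to the variables in $s_j$. Taking one of least order, we find a partial derivative $h_j$ of that component, possibly of order zero, and a coordinate $y_j$ of $s_j$, such that $h_j=0$ and $\partial h_j/\partial y_j\neq0$ at the point. The square matrix $(\partial h_j/\partial y_i)$ is triangular, hence nonsingular there. The points where all the $h_j$ vanish and this matrix is nonsingular form a manifold of dimension $k_1+\dots+k_m-1$. Its projection to the $s$ coordinates has measure zero, and there are only countably many choices of the $h_j$ and $y_j$.
\end{proof}

We will apply the lemma to some pendant lengths, with the other coordinates of $\theta$ fixed, and then use Fubini's theorem. This is permissible because the exceptional sets below are projections of Borel sets, and so are Lebesgue measurable.

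\subsection{The Fourier-Hadamard transform}

Identify the bases with $\mathbb Z_2\times\mathbb Z_2$, with $A=0$. A \emph{labeling} is a vector $g=(g_x)_{x\in X}$ of bases with sum zero, and its \emph{support} is the set of $x$ with $g_x\neq0$. For a switching $\sigma$, let $F_\sigma(g)$ be the set of edges of $\sigma$ for which the labels on one side have nonzero sum, and let $\ell_\sigma(g)$ be its length. We omit $\sigma$ when it is random. On a fixed switching at rate $r$, the Fourier coordinate indexed by $g$ is $e^{-r\ell_\sigma(g)}$, and the coordinates not indexed by labelings vanish \cite{ES}. By linearity, knowing $P(\N,\theta,\mu)$ is equivalent to knowing all the numbers
\begin{equation}\label{eq:q}
q_g=\E\,\varphi_\mu(\ell(g)).
\end{equation}

Notice that $\ell(g)$ depends only on the weighted tree displayed on the support of $g$. If the support is $\{a,b\}$, we write $g=ab$, and $\ell(ab)$ is the distance $d(a,b)$. If it is $\{a,b,c\}$, we write $g=abc$, and $F(abc)$ is the \emph{tripod} spanned by the three leaves. Each edge of a tripod lies on two of its three paths, so
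\begin{equation}\label{eq:tripod}
2\ell(abc)=\ell(ab)+\ell(ac)+\ell(bc).
\end{equation}
For a rate distribution $\nu$, put
$$\Delta_\nu(a,b,c)=2\varphi_\nu^{-1}(q_{abc})-\varphi_\nu^{-1}(q_{ab})-\varphi_\nu^{-1}(q_{ac})-\varphi_\nu^{-1}(q_{bc}),$$
whenever the four coordinates lie in $\varphi_\nu((0,\infty))$. Paths inside a tree component belong to every switching. Thus \eqref{eq:q} and \eqref{eq:tripod} give $\Delta_\mu(a,b,c)=0$ when $a,b,c$ lie in one tree component.

\section{Identifiability of stack-free networks}\label{sec:results}

We compare two networks $\N$ and $\N'$, and write $d'$, $\ell'$, $q'$, $\gamma'$ for the quantities belonging to $\N'$. We begin with a single cycle, where inequalities suffice.

\subsection{Distinguishing Large-Cycle Networks}

The trees attached to the cycle of a large-cycle network partition the leaves into blocks $A_1,\dots,A_k$, where $A_1$ lies below the reticulation. At constant rates, the next lemma is the three-leaf inequality of \cite{E25}; see also \cite{B26}. Its proof borrows the comparison of risk aversion in \cite{Pratt}.

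\begin{lemma}\label{lem:inequality}
For a large-cycle network with any rate distribution $\mu$, every three leaves satisfy $\Delta_\mu(a,b,c)\geq0$. The inequality is strict if they lie in three different blocks, one of which is $A_1$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_\mu$. There are two tree components, so we may assume that $b,c$ lie in the same one. Then $d(b,c)$ is constant. Put $V=d(a,b)$, $W=d(a,c)$, $L=\ell(abc)$, and
$$v=\varphi^{-1}(\E\varphi(V)),\qquad w=\varphi^{-1}(\E\varphi(W)),\qquad z=\tfrac12(v+w+d(b,c)).$$
We must show that $\E\varphi(L)\leq\varphi(z)$. Since $L>\max(V,W)$, this holds strictly if $z\leq\max(v,w)$. So assume $z>\max(v,w)$.

For $x>0$ and $s>-x$, define
$$K_x(s)=\frac{\varphi(x+s)-\varphi(x)}{|\varphi'(x)|}=-\int_0^s\frac{|\varphi'(x+y)|}{|\varphi'(x)|}\,dy.$$
By H\"older's inequality, $|\varphi'(x)|=\int re^{-rx}\,d\mu(r)$ is log-convex. The ratio in the integrand is therefore nondecreasing in $x$ for $y>0$ and nonincreasing for $y<0$. Hence $K_x(s)$ is nonincreasing in $x$. It is strictly convex in $s$, and $L-z$ is the average of $V-v$ and $W-w$, so
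\begin{align*}
2\,\E K_z(L-z)&\leq\E K_z(V-v)+\E K_z(W-w)\\
&\leq\E K_v(V-v)+\E K_w(W-w)=0.
\end{align*}
The first inequality is strict unless $V-W$ is constant. If $a\in A_1$ and $b,c$ lie in two other blocks, then the two switchings attach $a$ at different points of the path from $b$ to $c$, so $V-W$ is not constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
We first compare the shapes by a concavity argument, as is done for trees in \cite{WS}. Suppose $\alpha<\alpha'$, and let $\psi=\varphi_{\Gamma_{\alpha'}}^{-1}\circ\varphi_{\Gamma_\alpha}$. Then $\psi(s)=\alpha'((1+s/\alpha)^{\alpha/\alpha'}-1)$, or $\psi(s)=\alpha\log(1+s/\alpha)$ if $\alpha'=\infty$. This function is strictly concave, and $\psi(0)=0$. Three root leaves of $\N$ have constant distances $d_1,d_2,d_3$, each smaller than $L=(d_1+d_2+d_3)/2$. Since $\psi(d_i)>(d_i/L)\psi(L)$, these leaves have $\Delta_{\Gamma_{\alpha'}}=2\psi(L)-\sum_i\psi(d_i)<0$. This contradicts Lemma \ref{lem:inequality} for $\N'$. By symmetry, $\alpha=\alpha'$. Write $\mu=\Gamma_\alpha$.

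Next we recover the displayed quartets, as in \cite{E25}, from a linear invariant of Lake's type \cite{Lake}. On leaves $a,b,c,e$, consider
$$q_{CCCC}+q_{CCGG}-q_{CGCG}-q_{CGGC}.$$
A displayed tree with split $ab|ce$, total length $L$, and central edge length $w$ contributes $2(\varphi_\mu(L-w)-\varphi_\mu(L))>0$ to this expectation. The other two splits contribute zero. Thus $\N$ and $\N'$ display the same quartet topologies.

Four leaves display two topologies exactly when they lie in four different blocks, one of which is $A_1$. Take $a\in A_1$ and $b,c,e$ in three other blocks of $\N$. These leaves then lie in four different blocks of $\N'$, one of which is $A_1'$. Since $\Delta_\mu(b,c,e)=0$, Lemma \ref{lem:inequality} forces $a\in A_1'$. By symmetry, $A_1=A_1'$.

The quartets determine the tree displayed on $A_1$ together with one root leaf, and hence the rooted tree below the reticulation. They also determine the tree $\mathcal T$ displayed on $X\setminus A_1$. It remains to find the two edges of $\mathcal T$ to which the reticulation is attached. These are distinct because $k\geq4$. At an internal vertex of $\mathcal T$, choose leaves $b,c,e$ in the three branches, and let $a\in A_1$. The quartet $ab|ce$ is displayed exactly when the branch of $b$ contains one of the two edges. So we know the vertices at which two branches do so, and which branches these are. This gives the path in $\mathcal T$ whose first and last edges are the two we seek.
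\end{proof}

\subsection{Distinguishing Rate Distributions}

For the rest of this section, $\N$ is a network on $X$ and $\mu$ is a fixed rate distribution with infinite support.

\begin{lemma}\label{lem:rigid}
Suppose the lengths of $\N$ are independent, and let $\nu$ be a rate distribution. Suppose $\Delta_\nu(a,b,c)$ is zero and remains zero under all small changes of $t_a,t_b,t_c$. Then $\nu$ is a rescaling of $\mu$, and the tripod of $a,b,c$ is the same in every switching of $\N$.
\end{lemma}

\begin{proof}
For $g\in\{ab,ac,bc,abc\}$, let $f_g(\epsilon)=\varphi_\nu^{-1}(\E\varphi_\mu(\ell(g)+\epsilon))$. By changing the pendant lengths we can shift the three distances by arbitrary small amounts $\epsilon_1,\epsilon_2,\epsilon_3$. Hence
$$2f_{abc}\bigl(\tfrac12(\epsilon_1+\epsilon_2+\epsilon_3)\bigr)=f_{ab}(\epsilon_1)+f_{ac}(\epsilon_2)+f_{bc}(\epsilon_3).$$
Differentiating in each variable shows that the four functions are affine near $0$ with a common slope, which is positive. After rescaling $\nu$, we have $f_g(\epsilon)=\epsilon+\beta_g$, where $\beta_g>0$ and $2\beta_{abc}=\beta_{ab}+\beta_{ac}+\beta_{bc}$. Thus $\E\varphi_\mu(\ell(g)+\epsilon)=\varphi_\nu(\beta_g+\epsilon)$, and (L1) gives
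\begin{equation}\label{eq:density}
d\nu(r)=\E\bigl[e^{-r(\ell(g)-\beta_g)}\bigr]\,d\mu(r)
\end{equation}
for all four $g$. By (L2), the four variables $\ell(g)-\beta_g$ have the same law.

Fix an edge $e$, and apply a $\qq$-linear map that sends $t_e$ to $1$ and the other lengths to $0$. We find that the indicators of the four events $e\in F(g)$ have laws that are translates of one another. So either all four indicators are constant, or they have a common mean $\kappa\in(0,1)$. In the latter case \eqref{eq:tripod} gives $2\kappa=3\kappa$, which is impossible. Therefore the tripod does not depend on the switching. The variables $\ell(g)-\beta_g$ now equal a common constant. By \eqref{eq:tripod} and the relation among the $\beta_g$, this constant is zero, and \eqref{eq:density} gives $\nu=\mu$.
\end{proof}

\begin{prop}\label{prop:rates}
Let $\mathcal R$ be a $p$-parameter family. Suppose $\N'$ has $p+1$ disjoint triples of leaves, each contained in a tree component. For almost all $\theta$, an equality $P(\N,\theta,\mu)=P(\N',\theta',\nu)$ with $\nu\in\mathcal R$ implies the following.
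\begin{enumerate}[(i)]
\item After a change of scale, $\nu=\mu$.
\item If $a,b$ lie in a tree component of $\N'$ containing at least three leaves, then their path in $\N$ is the same in every switching, and on this scale $d(a,b)=d'(a,b)$.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume that the lengths of $\N$ are independent and that $\mathcal R=\{\nu_\eta:\eta\in H\}$. The map $(\eta,s)\mapsto(\eta,\varphi_{\nu_\eta}(s))$ is injective and analytic, with nonsingular derivative. So it has an open image and an analytic inverse. Let $s_j$ consist of the pendant lengths in $\N$ of the $j$th triple, and let $f_j$ be $\Delta_{\nu_\eta}$ of this triple, computed from $\N$. Then $f_j$ is an analytic function of $(\eta,s_j)$ on an open set. If the two distributions are equal, all the $f_j$ vanish, as we see by computing them from $\N'$. By Lemma \ref{lem:experiments} with $\xi=\eta$, one of the triples satisfies the hypothesis of Lemma \ref{lem:rigid}. This proves (i).

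Now every triple in a tree component of $\N'$ has $\Delta_\mu=0$. Apply Lemma \ref{lem:experiments} to each such triple with $D=0$ and $m=1$, and then apply Lemma \ref{lem:rigid}. This shows that the path from $a$ to $b$ is constant, and $q_{ab}=q'_{ab}$ gives its length.
\end{proof}

\subsection{Distinguishing Displayed Trees}

From now on, both networks have rate distribution $\mu$. We allow the leaf set of $\N'$ to be a subset of $X$, extending labelings by zero. We say that $\N$ and $\N'$ \emph{agree on} $S$ if, for every three leaves in $S$, the displayed weighted tree has the same law in both networks.

\begin{lemma}\label{lem:five}
Suppose the lengths of $\N$ are independent, and let $u,v,x,y,z$ be distinct leaves. Suppose $\ell(g)$ and $\ell'(g)$ have the same law for every labeling supported within these leaves with $g_u\neq0$ or $g_v\neq0$. Then the networks agree on $\{x,y,z\}$.
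\end{lemma}

\begin{proof}
Consider a four-leaf tree with total length $L$ and central edge length $w$. Its three sums $d(a,b)+d(c,e)$ over pairings of the leaves are $L-w$, $L+w$, and $L+w$. The labeling $CCCC$ has length $L-w$. The labeling that puts $C,G$ on each cherry has length $L$, and we call it \emph{full} for the tree.

Fix a switching of $\N'$. Call a pair $a,b$ \emph{matched} if $d'(a,b)$ is the length of the path from $a$ to $b$ in some switching of $\N$, and denote this path by $P_{ab}$. By hypothesis, the pairs meeting $\{u,v\}$ are matched.

We first show that each pair $a,b\in\{x,y,z\}$ is matched. Let $L$ be the length of the tree that our switching displays on $\{u,v,a,b\}$, and let $g$ be full for it. There is a switching $\sigma$ of $\N$ such that $F=F_\sigma(g)$ has length $L$. Put
\begin{gather*}
s_1=d'(u,a)+d'(v,b),\qquad s_2=d'(u,b)+d'(v,a),\\
s_3=d'(u,v)+d'(a,b).
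\end{gather*}
If $s_1\neq s_2$, then $s_1+s_2=2L$. If $s_1=s_2$, then $s_1+s_3=s_2+s_3=2L$, and $s_3=\ell'(CCCC)$ is the length of an edge set of $\N$. In either case, passing to indicator vectors shows that $P_{ua},P_{vb},P_{ub},P_{va}\subseteq F$. Since $\ell'(uva)$ is also the length of an edge set, \eqref{eq:tripod} shows that each edge lies on an even number of $P_{uv},P_{ua},P_{va}$. Hence $P_{uv}\subseteq F$ as well.

It follows that $F$ is the whole subtree of $\sigma$ spanned by $u,v,a,b$. This subtree has length $L$, and five of its six distances agree with $d'$. These data determine the sixth distance, since $s_3=\max(s_1,s_2)$ if $s_1\neq s_2$, and $s_3=2L-s_1$ otherwise. So $a,b$ is matched.

Now let $Q=\{u,x,y,z\}$, and choose $L$, $\sigma$, and $F$ in the same way for $Q$. All six pairs in $Q$ are matched. Adding the smallest of the three sums to either of the others gives $2L$, so all six paths lie in $F$. Thus every weighted tree that $\N'$ displays on $Q$ is displayed by $\N$.

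Finally, let a switching $\sigma$ of $\N$ display $\mathcal T$ on $Q$, and let $g$ be full for $\mathcal T$. By independence, any switching of $\N$ with the same value of $\ell(g)$ contains $F_\sigma(g)$, and so displays $\mathcal T$. By the previous paragraph, any switching of $\N'$ with that value of $\ell'(g)$ also displays $\mathcal T$. Since $\ell(g)$ and $\ell'(g)$ have the same law, $\mathcal T$ has the same probability in both networks.
\end{proof}

Let $\N'$ be a stack-free network on $S\subseteq X$, and let $U\subseteq S$. Write $\theta=(\theta_0,t_U)$, where $t_U=(t_u)_{u\in U}$. The \emph{shifted parameters} of $\N'$ are obtained from its reduced parameters by subtracting $t_u$ from the length of every edge of $\rN'$ incident with $u$, for each $u\in U$. Notice that the amounts subtracted are pendant lengths of $\N$.

\begin{prop}\label{prop:extend}
Fix $\theta_0$ and a finite union $Z$ of affine subspaces of dimension at most $D$. Suppose $|U|\geq D+5$. For almost all $t_U$, the following holds. If the lengths of $\N$ are independent, the shifted parameters of $\N'$ lie in $Z$, and $q_g=q'_g$ for all $g$ supported within $S$, then the networks agree on $S$.
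\end{prop}

\begin{proof}
It suffices to treat one subspace, with coordinates $\xi$, and one triple $x,y,z\in S$. Choose $u_1,\dots,u_{D+2}$ in $U\setminus\{x,y,z\}$, put $s_j=t_{u_j}$, and fix the other coordinates of $t_U$. Undoing the shift expresses the reduced parameters of $\N'$ as affine functions of $(\xi,s)$. Let $\Omega$ be the open set on which the parameters of both networks are valid.

Let $f_j$ have components $q_g-q'_g$, for the labelings $g$ supported within $\{x,y,z,u_1,\dots,u_j\}$ with $g_{u_j}\neq0$. These functions are analytic on $\Omega$. Increasing $s_i$ by $\epsilon$ adds $\epsilon$ to both $\ell(g)$ and $\ell'(g)$ if $g_{u_i}\neq0$, and changes neither otherwise. So $f_j$ does not depend on $s_i$ for $i>j$. By Lemma \ref{lem:experiments}, for almost all $s$ and every common zero, there are two indices $j$ such that
$$\E\varphi_\mu(\ell(g)+\epsilon)=\E\varphi_\mu(\ell'(g)+\epsilon)$$
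for all small $\epsilon$ and every $g$ occurring in $f_j$. By (L1), $\E e^{-r\ell(g)}=\E e^{-r\ell'(g)}$ for $\mu$-almost all $r$. By (L2), $\ell(g)$ and $\ell'(g)$ have the same law. If the two indices are $i<j$, then Lemma \ref{lem:five} applies with $u=u_i$ and $v=u_j$.
\end{proof}

\subsection{Distinguishing Stack-Free Networks}

Pardi and Scornavacca \cite{PS} showed that, among rooted networks without equally long paths, the weighted displayed trees determine the canonical form. We need a version in which the root is unknown and only one of the networks has generic lengths. The forks below play the role of their wishbones.

\begin{prop}\label{prop:reconstruct}
Suppose the lengths of $\N$ are independent. Let $\N'$ be a stack-free network on $S\subseteq X$ with a root leaf, and suppose the networks agree on $S$.
\begin{enumerate}[(i)]
\item Each edge $f$ of $\rN'$ has the length of a path in $\N$, which contains the pendant edge of $u\in S$ exactly when $f$ is incident with $u$. Each inheritance probability of $\N'$ is a ratio of two sums of probabilities of switchings of $\N$.
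\item If $S=X$ and $\N$ is stack-free with a root leaf, then there is a leaf-preserving isomorphism from $\N'$ to $\N$ that matches the reduced parameters.
\end{enumerate}
\end{prop}

\begin{proof}
Move the root of $\N'$ to a root leaf $\rho$. Then $\rN'$ is a directed acyclic graph with source $\rho$, in which every tree vertex has two distinct children. A switching chooses one incoming edge at each vertex other than $\rho$.

Any two distinct vertices other than $\rho$ have vertex-disjoint directed paths to leaves. To see this, order the vertices topologically with the sinks last, and put a marker on each of the two. Repeatedly move the earlier marker to a child not occupied by the other, until both are at sinks. A vacated vertex precedes both markers, so it is never visited again.

In particular, each tree vertex $v$ has a \emph{fork}: two directed paths $A,B$ from $v$ to leaves, meeting only at $v$. Fix one fork for each $v$. A \emph{stem} is a directed path starting at $\rho$. We write $RA$ for the concatenation of $R$ and $A$.

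\medskip\noindent\emph{Step 1: Mapping vertices.}
Let $R$ be a stem ending at a tree vertex $v$, whose fork $A,B$ ends at $x,y$. Then $R,A,B$ are the legs of the tripod of $\rho,x,y$ in some switching. So a switching of $\N$ has a tripod on these leaves with the same leg lengths. Let $\pi(v)$ be its center, a tree vertex of $\N$, and let $\iota(R)$ be its leg to $\rho$. The leg to $x$ is the unique edge set with the length of $A$, so $\pi(v)$ does not depend on $R$. For a leaf $x$, put $\pi(x)=x$. If $R$ ends at $x$, let $\iota(R)$ be the path from $\rho$ to $x$ in $\N$ with the length of $R$, which exists because the networks agree. In all cases, $\iota(R)$ lies in a switching and is the unique edge set with the length of $R$.

\medskip\noindent\emph{Step 2: Mapping edges.}
We claim that if a stem extends $R$, then its image extends $\iota(R)$. We use downward induction on the last vertex $v$ of $R$. The claim is trivial when $v$ is a leaf, including $v=\rho$. Otherwise, it suffices to treat an extension $Rf$ by one edge. One path of the fork at $v$, say $A$, begins with $f$. The path $\iota(RA)$ extends $\iota(R)$ by Step 1, and it extends $\iota(Rf)$ by induction. Comparing lengths proves the claim.

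Thus, for each edge $f$ from $v$ to $w$, the set $\iota(f)=\iota(Rf)\setminus\iota(R)$ is a path from $\pi(v)$ to $\pi(w)$. It has the length of $f$, and so does not depend on $R$.

\medskip\noindent\emph{Step 3: Injectivity.}
Let $v,w$ be distinct vertices other than $\rho$, and let $f$ be any edge entering $w$. Take disjoint paths from $v,w$ to leaves $x,y$, and a switching containing both paths and $f$. Its stems $R_x,R_y$ to $x,y$ form a tripod containing $v$ and $f$. A switching of $\N$ has an isometric tripod on $\rho,x,y$, which must be $\iota(R_x)\cup\iota(R_y)$. By Step 2, the isometry carries $v$, $w$, and $f$ to $\pi(v)$, $\pi(w)$, and $\iota(f)$. Hence $\pi$ is injective, and no vertex in its image is interior to a path $\iota(f)$.

It follows that $\iota(R)$ determines the vertices of $R$. So distinct stems have distinct lengths.

\medskip\noindent\emph{Step 4: Proof of (i).}
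The path $\iota(f)$ contains the pendant edge of $u$ exactly when it has $u$ as an endpoint, which gives the first assertion. Let $f$ be a reticulation edge entering $w$, and fix a directed path $A$ from $w$ to a leaf $x$. The stem $R_x$ of a random switching satisfies
\begin{equation}\label{eq:gamma}
\gamma'_f=\frac{\Pr(R_x\text{ ends with }fA)}{\Pr(R_x\text{ ends with }A)}.
\end{equation}
Both events are determined by $d'(\rho,x)$, which has the same law as $d(\rho,x)$. This gives the second assertion.

\medskip\noindent\emph{Step 5: Proof of (ii).}
Using stems and forks in $\rN$, we see that each tree vertex of $\N$ is the center of a tripod in some switching. One of its three branches in that switching contains $\rho$, so we may take $\rho$ as a leaf of the tripod. There is an isometric tripod in $\N'$. Its leg to $\rho$ is a stem $R$, and $\iota(R)$ is the corresponding leg in $\N$. Hence $\pi$ is onto. The networks therefore have equally many tree vertices, and so $\rN$ and $\rN'$ have equally many edges.

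By Step 3, the interior vertices of $\iota(f)$ are all reticulations. Since $\N$ is stack-free and $\iota(f)$ lies in a switching, $\iota(f)$ is a single edge of $\rN$. Thus $\pi$ is a length-preserving isomorphism of the undirected graphs $\rN'$ and $\rN$.

Let $f_1,f_2$ be reticulation edges of $\rN'$ entering $w$. If $w$ is a leaf, their images are the two reticulation edges at that leaf. Otherwise, let $c_1,c_2$ be the edges leaving $w$. The vertex $\pi(w)$ has degree four, so two of its edges enter a common reticulation of $\N$ and never lie in one switching. By Steps 1 and 2, the images of $f_i,c_1,c_2$ lie in one switching for each $i$. So that pair is $\iota(f_1),\iota(f_2)$. Hence $\pi$ induces an isomorphism of semi-directed networks. Formula \eqref{eq:gamma} now applies to both networks and shows that their inheritance probabilities match.
\end{proof}

We can now prove the main theorem.

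\begin{proof}[Proof of Theorem \ref{thm:main}]
There are countably many networks, so we may fix $\N'\in\mathcal C$. We may also assume that the lengths of $\N$ are independent. Let $h$ be the number of reticulations of $\N'$. Under (a), its tree components contain at least $(n-2(h+1))/3>p$ disjoint triples of leaves. Under (b), the root leaves alone contain $p+1$. So Proposition \ref{prop:rates} applies, and we may take $\nu=\mu$. By Proposition \ref{prop:reconstruct}(ii), it remains to show that for almost all $\theta$, equality of the distributions forces the networks to agree on $X$.

\medskip\noindent\emph{Case 1: $\N'$ satisfies (a).}
Let $U$ consist of the leaves in those tree components of $\N'$ that contain at least three leaves. Then $|U|\geq n-2(h+1)\geq6h+5$. Let $a,b$ be leaves in the same tree component, and consider the sum of the shifted lengths along their path in that component. If $a,b\in U$, this sum is $d(a,b)-t_a-t_b$ by Proposition \ref{prop:rates}(ii), which is a sum of nonpendant lengths of $\N$. Otherwise it is $\varphi_\mu^{-1}(q_{ab})$, with $a,b\notin U$. In both cases, its value depends only on $\theta_0$.

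The distances in a binary tree with $k\geq2$ leaves determine its $2k-3$ edge lengths. No path between leaves of a tree component uses a contracted edge. So a component with $k$ leaves imposes at least $2k-3$ independent affine conditions on the shifted parameters; this is trivially true for $k\leq1$. Different components involve disjoint sets of edges. The shifted parameters therefore lie in an affine subspace, depending only on $\theta_0$, of dimension at most
$$(2n-3+3h)-(2n-3(h+1))=6h.$$
Proposition \ref{prop:extend}, with $D=6h$, shows that the networks agree on $X$.

\medskip\noindent\emph{Case 2: $\N'$ satisfies (b).}
Let $m$ be the number of root leaves. We delete the other leaves one at a time, obtaining networks $\N'=\N'_n,\dots,\N'_m$ on sets $X=S_n\supset\dots\supset S_m$. At each stage, choose a reticulation with no reticulation below it. If it has several leaves below it, delete one and suppress its neighbor. If it has only one, delete that leaf and the reticulation, and suppress the two parents. Each parent is incident with two tree edges, so only tree edges are merged and the result is again strongly tree-child. We add the lengths of merged edges. This preserves $q'_g$ for labelings supported within the remaining leaves.

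We show by induction that $\N$ and $\N'_j$ agree on $S_j$, discarding a null set of $\theta$ at each step. For $j=m$, this is Proposition \ref{prop:rates}(ii). Suppose it holds for some $j<n$, and take $U=S_j$. By Proposition \ref{prop:reconstruct}(i), the shifted parameters of $\N'_j$ lie in a finite set depending only on $\theta_0$. The deletion induces a surjective linear map from the reduced parameters of $\N'_{j+1}$ to those of $\N'_j$, and this map commutes with the shift. A count of parameters shows that its kernel has dimension $2$ or $5$. So the shifted parameters of $\N'_{j+1}$ lie in a finite union of affine subspaces of dimension at most $5$, depending only on $\theta_0$. Since $|U|\geq10$, Proposition \ref{prop:extend} gives agreement on $S_{j+1}$.
\end{proof}

\begin{rmk}
Infinite support was used only in (L2). If both networks have at most $h$ reticulations, the exponential sums involved have at most $2^{h+1}$ terms. Among such networks, it is therefore enough that $\mu$ have $2^{h+1}$ support points. For a single reticulation, four rate classes suffice.
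\end{rmk}

\section{Discussion and Open Problems}\label{sec:discussion}

We have shown that, given enough taxa, rate variation reveals features of a network that constant rates conceal. Stacks remain out of reach, because networks that differ in the order of stacked reticulations can display the same weighted trees \cite{PS}. The restriction on the family of rates cannot be dropped either. The following perturbation argument is in the spirit of \cite{EW,SSH}.

\begin{prop}\label{prop:sharp}
Let $\N$ be an $n$-leaf network whose only cycle is a triangle, and let $\mathcal T$ be the tree obtained by contracting the triangle. Let $\mu$ have infinite support. There are lengths $t'$ on $\mathcal T$, a nonempty open set of parameters $\theta$, and a $(2n+1)$-parameter family $\{\nu_\theta\}$ such that $P(\N,\theta,\mu)=P(\mathcal T,t',\nu_\theta)$ on that set.
\end{prop}

\begin{proof}
Choose independent lengths $t'$, and let $0=s_0<s_1<\dots<s_m$ be the values of $\ell'(g)$ on $\mathcal T$. Each value determines the corresponding edge set of $\mathcal T$. Both switchings of $\N$ display the topology $\mathcal T$, so the coordinates $q_g$ of $\N$ with $\ell'(g)=s_i$ all equal one analytic function $Q_i(\theta)$. Here $\theta$ has $2n+1$ coordinates, and $Q_0=1$.

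The functions $e^{-rs_j}$ are linearly independent in $L^2(\mu)$. Their span therefore contains bounded functions $b_i$ with $\int b_i(r)e^{-rs_j}\,d\mu(r)=\delta_{ij}$. Put
$$d\nu_\theta=\Bigl(1+\sum_i\bigl(Q_i(\theta)-\varphi_\mu(s_i)\bigr)b_i\Bigr)d\mu.$$
When the triangle is short and the other lengths are close to $t'$, each $Q_i(\theta)$ is close to $\varphi_\mu(s_i)$, so the density is positive. By construction, $\varphi_{\nu_\theta}(s_j)=Q_j(\theta)$ for all $j$. Thus $\nu_\theta$ is a probability measure and the Fourier coordinates agree. Finally, $\varphi_{\nu_\theta}(s)$ is a combination of the functions $\varphi_\mu(s+s_j)$ with coefficients analytic in $\theta$.
\end{proof}

So the conclusion of Theorem \ref{thm:main} can fail when $p=2n+1$, and the dependence on $p$ is optimal up to a constant factor. We do not know whether the same is true of the dependence on $h$. Counting parameters gives only the necessary condition $2n-3+3h\leq4^n$.

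\begin{ques}
For gamma rates, can the bound in Theorem \ref{thm:main}(a) be replaced by one of order $\log h$? Can the ten root leaves in (b) be replaced by an absolute lower bound on $n$?
\end{ques}

Software usually approximates the gamma distribution by a few rate classes, and the remark above covers such models only when $h$ is small. Richer substitution models are also of practical interest.

\begin{ques}
Does a bounded number of rate classes suffice for strongly tree-child networks with any number of reticulations? Does Theorem \ref{thm:main} hold for the Kimura or general time-reversible models?
\end{ques}

\end{document}
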